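# A Tight Factor of Two for the γ-Core of Non-Saturated Multi-Defender Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation in a multi-defender Stackelberg security game is sustained by the threat of revenge against deviators. Mutzari, Aumann and Kraus showed that if the revenge cannot be coordinated, the resulting γ-core may be empty. We ask how far from stable such a game can be. We prove that every non-saturated game has an outcome from which no coalition can secure more than twice the utility of each of its members, up to an additive error that vanishes with the attacker's noise. Apart from one degenerate case, the outcome can be computed in polynomial time. The factor two is optimal already for three defenders, and it is NP-hard to distinguish games that need a factor close to two from games in which factor one suffices. For generic non-saturated games, we determine the entire trade-off between stability under coordinated and under uncoordinated revenge. Finally, we show that the β-core may also be empty, and that a factor of two again suffices in non-saturated games.

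## 1 Introduction

In a Stackelberg security game, a defender commits to a randomized allocation of resources, and an attacker then picks a target [Tambe, 2011]. In the multi-defender version (MSSG), several defenders face the same attacker and disagree about where an attack would hurt least [Gan et al., 2018]. Independent allocations overlap, so the defenders gain by pooling their resources. Whether a joint plan is stable depends on what the others can do to a coalition that leaves it.

Mutzari, Aumann and Kraus [2022] studied this question for a slightly noisy attacker. They constructed a solution in the approximate α-core, where the remaining defenders coordinate their revenge. They also showed that the γ-core, where each remaining defender randomizes independently, may be empty. This leaves a natural question: *how much must a coalition be allowed to gain before a stable plan is guaranteed to exist?*

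**Small Waste and Large Gains.** Uncoordinated defenders waste only a small part of their resources, so one might expect the answer to be "a little". However, an arbitrarily small shortage can move the attack from a defender's best target to its worst. Two opposed groups may then each be able to force their preferred outcome, and a plan can offer each group only half of it. With many overlapping coalitions, it is not clear that any constant fraction can be offered to all of them.

**Our Contribution.** We show that one half can always be offered. Informally, an outcome is *λ-stable* if, for every deviation, some deviator already receives a λ fraction of what it would get after the revenge. The positive results below concern non-saturated games, in which resources are scarce, and sufficiently small noise. They hold up to an explicit additive error that vanishes with the noise.

1. A ½-stable outcome against uncoordinated revenge exists for any number of defenders and targets. It can be computed in polynomial time unless some attacker reward equals the attacker's minimax utility (Theorem 1).
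2. In generic games, a single outcome can be guaranteed to be $\lambda_\alpha$-stable against coordinated revenge and $\lambda_\gamma$-stable against uncoordinated revenge if and only if
$$\lambda_\gamma\le\tfrac12\quad\text{and}\quad\lambda_\alpha+\lambda_\gamma\le1$$
(Theorems 1 and 2).
3. For every $\lambda>\frac12$, it is NP-hard to distinguish three-defender games that have a 1-stable outcome against uncoordinated revenge from those that have no λ-stable one (Theorem 3).
4. If the revenge must be announced before the deviation, as in the β-core, a ½-stable outcome exists but a 1-stable one need not (Theorems 4 and 5).

The main idea is to let the defenders veto *pairs* of targets. Against uncoordinated opponents, a coalition holding a share $k$ of the resources can exclude more than a share $k$ of the targets. We construct a distribution on pairs under which it cannot exclude both members of more than a share $k$ of the pairs.

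We do not determine the optimal constant for the β-core, and we do not treat saturated games.

**Selected Related Work.** Gan et al. [2018] construct approximate equilibria of MSSGs by a greedy procedure, which Mutzari et al. [2022] adapt under the name ALLOC. Mutzari et al. [2021] introduced coalition formation and computed a core solution under pessimistic tie-breaking. Song et al. [2023] study equilibria with schedules. Jiang et al. [2013] quantify the utility lost through miscoordination, whereas we quantify the stability lost.

The closest work is Mutzari et al. [2022]. We use their model and their two-step plan of treating proper coalitions first and the grand coalition second. For generic games, their α-core theorem is the endpoint $\lambda_\alpha=1$ of our trade-off. Our lower bound builds on their example of an empty γ-core. We know of no earlier positive guarantee for the γ-core or β-core of general MSSGs.

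ALLOC can be read as voting by veto [Mueller, 1978], whose outcomes are explained by the proportional veto principle [Moulin, 1981]. That principle has been extended to weighted candidates [Kizilkaya and Kempe, 2023] and to committees [Aziz et al., 2026]. Our difficulty is that coalitions have *more* than proportional power. Replacing a missing winner by a small set also underlies Condorcet winning sets [Elkind et al., 2015]. Cores relaxed by both a factor and an additive term appear in Fain et al. [2018]. Our β-core proof uses the Nash welfare argument for the core of Fain et al. [2016].

## 2 The Robust MSSG Model

**The Game.** We follow Mutzari et al. [2022]. There is a set $N$ of defenders and a set $T$ of $m$ targets. Defender $i$ has a positive integer number $k_i$ of resources. We write $k_D=\sum_{i\in D}k_i$ and $K=k_N$. A player with $k$ resources chooses a coverage vector in
$$\mathcal C_k=\Big\{x\in[0,1]^m:\sum_t x_t\le k\Big\}.$$
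Independent coverages combine coordinatewise by $x\oplus y=1-(1-x)(1-y)$. Note that $x\oplus y\le x+y$.

If target $t$ has coverage $c_t$ and is attacked, the attacker and defender $i$ receive
$$U^a(c_t,t)=(1-c_t)r^a(t)+c_tp^a(t),\qquad U^d_i(c_t,t)=c_tr_i^d(t)+(1-c_t)p_i^d(t).$$
Here $r^a(t)>p^a(t)\ge0$. The defenders' payoffs are normalized so that $0\le p^d_i(t)<r^d_i(t)\le1$.

**Definition 1 ((δ,ε)-ABF).** An *attacker's behaviour function* is a continuously differentiable map $\omega$ from utility vectors $u\in\mathbb R_+^m$ to positive probability vectors on $T$, such that $\omega_t$ increases with $u_t$ and each ratio $\omega_t/\omega_s$ depends only on $(u_s,u_t)$. It is a *(δ,ε)-ABF* if $u_t<u_s-\delta$ implies $\omega_t(u)<\epsilon$.

For example, the soft-max $\omega_t\propto e^{u_t/(\delta\epsilon)}$ is a (δ,ε)-ABF. We write $\omega(c)$ for the attack distribution under coverage $c$, and set
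$$U_i(c)=\sum_t\omega_t(c)\,U_i^d(c_t,t).$$
Algorithms have oracle access to $\omega$. "Polynomial" means polynomial in the encoding length of the game, δ and ε, and in $\log(2+L)$, where $L$ is a Lipschitz constant of $\omega$ on $[0,\max_t r^a(t)]^m$.

**Levels.** Let $\bar p=\max_tp^a(t)$. For $u\ge\bar p$, the least coverage that holds the attacker's utility at $t$ to at most $u$ is
$$\kappa_t(u)=\max\Big\{0,\frac{r^a(t)-u}{r^a(t)-p^a(t)}\Big\}.$$
Put $\kappa_S(u)=\sum_{t\in S}\kappa_t(u)$. This function is continuous, and it is strictly decreasing while positive.

**Definition 2 (Non-Saturated and Generic Games).** A game is *non-saturated* if $\kappa_T(\bar p)>K$. Its *minimax height* is then the unique $h>\bar p$ with $\kappa_T(h)=K$. Such a game is *generic* if no reward $r^a(t)$ equals $h$ and no set $S$ has $\kappa_S(h)\in\{1,\dots,K-1\}$.

From now on all games are non-saturated. We use the notation
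$$g=h-\bar p,\qquad\tau=2\delta/g,\qquad\zeta^*=3\tau+4m\epsilon.$$
We say that the noise is *small* if
$$m\epsilon\le\tfrac12,\qquad m\tau\le\tfrac1{20},\qquad 4\delta<|r^a(t)-h|\ \text{ whenever }r^a(t)\ne h .$$

Let $T^+=\{t:r^a(t)>h\}$ and $v_i(t)=U_i^d(\kappa_t(h),t)$. A *lottery* is a distribution $q$ on targets, and $v_i(q)=\sum_tq_tv_i(t)$.

An extra layer of coverage τ multiplies $U^a(c_t,t)-p^a(t)$ by $1-\tau$. Hence, for $u\ge h$,
$$U^a(c_t,t)\le u\quad\Longrightarrow\quad U^a(c_t\oplus\tau,t)\le u-\tau\big(u-p^a(t)\big)\le u-2\delta.\tag{1}$$

## 3 Solution Concepts

**Coalitions.** A coalition $D$ plays a vector in $\mathcal C_{k_D}$, and different coalitions combine by ⊕. Every coalition structure thus yields a vector in $\mathcal C_K$, and the grand coalition can play any such vector. We call the elements of $\mathcal C_K$ *outcomes*.

**Deviations.** Let $D\ne\emptyset$ deviate, and let $R=N\setminus D$. A *coordinated* revenge is any $y\in\mathcal C_{k_R}$. An *uncoordinated* revenge is an element of
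$$\mathcal I_R=\Big\{\bigoplus_{j\in R}y_j:\ y_j\in\mathcal C_{k_j}\Big\}\subseteq\mathcal C_{k_R}.$$
If $R=\emptyset$, the only revenge is $y=0$.

**Definition 3 ((λ,ζ)-Improvement).** Let $\lambda\in[0,1]$ and $\zeta\ge0$. An outcome $c'$ is a *(λ,ζ)-improvement on $c$ for $D$* if $\lambda U_i(c')>U_i(c)+\zeta$ for all $i\in D$.

**Definition 4 ((λ,ζ)-Cores).** Fix an outcome $c$. Say that $y$ *deters* $x\in\mathcal C_{k_D}$ if $x\oplus y$ is not a (λ,ζ)-improvement on $c$ for $D$. Then $c$ lies in the

- *(λ,ζ)-α-core* if, for every $D$, every $x$ is deterred by some $y\in\mathcal C_{k_R}$;
- *(λ,ζ)-γ-core* if, for every $D$, every $x$ is deterred by some $y\in\mathcal I_R$;
- *(λ,ζ)-β-core* if, for every $D$, a single $y\in\mathcal C_{k_R}$ deters every $x$.

For $\lambda=1$, the first two are the approximate cores of Mutzari et al. [2022]. As in that paper, revengers are not required to best-respond. The distinction between α and β is due to Aumann [1961]. For the same parameters, the β-core and the γ-core are both contained in the α-core.

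**Robustness.** Lemma 1 of Mutzari et al. [2022] provides a constant $b$, depending on the game and on ω, with the following property. Changing the payoffs and ω by at most $\eta\le1$ in the supremum norm changes each $U_i(c)$ by at most $b\eta/2$. Consequently, an outcome in any (λ,ζ)-core stays in the corresponding $(\lambda,\zeta+b\eta)$-core of every such nearby game. All solutions constructed below are robust in this sense.

## 4 The Factor-Two Theorem

**Theorem 1.** *Consider a non-saturated game and a (δ,ε)-ABF with small noise. For every $\lambda\in[\frac12,1]$ there is an outcome $c$ with the following properties.*

1. *$c$ lies in the $(1-\lambda,\zeta^*)$-γ-core. In particular, the $(\frac12,\zeta^*)$-γ-core is non-empty.*
2. *If the game is generic and $\delta\le\delta_0$, where $\delta_0>0$ depends only on the game, then $c$ also lies in the $(\lambda,\zeta^*)$-α-core.*
3. *If no reward $r^a(t)$ equals $h$, then $c$ can be computed in polynomial time (for rational λ, given as input).*

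We first reduce the problem to choosing a lottery. We then determine what revengers can enforce, and finally choose the lottery.

**From Lotteries to Outcomes.** The next three lemmas are proved in Appendix A. Lemmas 2 and 3 are quantitative forms of Proposition 1 and of the linear programming step of Mutzari et al. [2022].

**Lemma 1.** *Assume small noise. Under every outcome $c$, some target in $T^+$ gives the attacker at least $h$. Moreover, $U_i(c)\le v_i(\omega(c))+\tau+m\epsilon$ for all $i$.*

**Lemma 2.** *Assume $m\epsilon\le\frac12$. Let $q$ be a lottery on $A\subseteq T$, let $u_0\ge0$, and fix $u_t\in[0,u_0]$ for $t\notin A$. Then there are $u_t\in[u_0,u_0+4\delta]$, $t\in A$, with $\|\omega(u)-q\|_1\le4m\epsilon$.*

**Lemma 3.** *Assume small noise. For every lottery $q$ on $T^+$ there is an outcome $c^q$ that satisfies $U_i(c^q)\ge v_i(q)-2\tau-2m\epsilon$ for all $i$ and admits no $(1,\zeta^*)$-improvement for $N$. If no reward equals $h$, it can be computed in polynomial time.*

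Thus $c^q$ resists the grand coalition for every factor in $[0,1]$. For a proper coalition $D$, a revenge $y$ deters $x$ with parameters $(\lambda,\zeta^*)$ as soon as
$$\lambda\,U_i(x\oplus y)\le v_i(q)+\tau+2m\epsilon\quad\text{for some }i\in D.\tag{2}$$

**The Power of the Revengers.** Lack of coordination costs at most a fifth of the resources.

**Lemma 4.** *If $y\in[0,1]^m$ and $\sum_ty_t\le\frac45k_R$, then $y\in\mathcal I_R$.*

The proof is in Appendix B. The next lemma says that if the deviators cannot protect a set $B$ beyond some level, then the revengers can direct the attack to a single target of $B$. The cost is essentially that of protecting the other targets to the same level.

**Lemma 5.** *Assume small noise. Let $B\subseteq T^+$ and $u\ge h$ satisfy $\kappa_B(u)\ge k_D$. For every $x\in\mathcal C_{k_D}$ there are $t_0\in B$ and $y\in[0,1]^m$ such that*
$$\sum_ty_t\le\kappa_{T\setminus B}(u)+m\tau\qquad\text{and}\qquad U_i(x\oplus y)\le v_i(t_0)+m\epsilon\ \text{ for all }i.$$

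*Proof.* Since $\kappa_B(u)\ge k_D>0$, some $t\in B$ has $\kappa_t(u)>0$ and $x_t\le\kappa_t(u)$. Hence $u_0=\max_{t\in B}U^a(x_t,t)$ is at least $u$. Let $t_0$ attain this maximum, and set
$$y_{t_0}=0,\qquad y_t=\tau\ \ (t\in B\setminus\{t_0\}),\qquad y_t=\kappa_t(u)\oplus\tau\ \ (t\notin B).$$
The bound on $\sum_t y_t$ is immediate. By (1), under $x\oplus y$ every target other than $t_0$ gives the attacker at most $u_0-2\delta$. These targets therefore have total attack probability at most $m\epsilon$. Finally, $u_0\ge h$ gives $x_{t_0}\le\kappa_{t_0}(h)$, so an attack on $t_0$ gives defender $i$ at most $v_i(t_0)$. ∎

**A Distribution on Pairs.** Define $h'>h$ by $\kappa_T(h')=K/2$, and put
$$\mu_t=\frac{\kappa_t(h)}K,\qquad\nu_t=\frac{\kappa_t(h')}{K/2},\qquad\nu'_t=\frac{\kappa_t(h)-\kappa_t(h')}{K/2}.$$
All three are lotteries on $T^+$. As the attacker's level is pushed down to $h$, the lottery ν records where the first half of the resources goes, and ν′ where the second half goes. Define
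$$\pi(s,t)=\tfrac12(\nu_s\nu'_t+\nu'_s\nu_t).$$
Both marginals of π equal μ, and $\pi(B\times B)=\nu(B)\nu'(B)$.

The split into halves lets the revengers choose the level at which they operate. If level $h$ is too expensive for them, they can use $h'$ instead.

**Lemma 6.** *Let $B\subseteq T^+$ satisfy $\pi(B\times B)\ge k_D/K$. Then some $u\in\{h,h'\}$ satisfies*
$$\kappa_B(u)\ge k_D\qquad\text{and}\qquad\kappa_{T\setminus B}(u)\le\tfrac34k_R.$$

*Proof.* Write $a=\nu(B)$, $a'=\nu'(B)$ and $k=k_D/K$. Then $aa'\ge k$ and $k_R=K(1-k)$.

If $a'\le\frac12$, then $a\ge2k$. So $\kappa_B(h')=Ka/2\ge k_D$ and $\kappa_{T\setminus B}(h')=K(1-a)/2\le k_R/2$.

If $a'>\frac12$, take $u=h$. We have $\kappa_B(h)=K(a+a')/2\ge Kaa'\ge k_D$. Moreover,
$$\tfrac34(1-aa')-\Big(1-\frac{a+a'}2\Big)=\tfrac14\big[(1-a)(2a'-1)+a(1-a')\big]\ge0.$$
Thus $\kappa_{T\setminus B}(h)\le\frac34K(1-aa')\le\frac34k_R$. ∎

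**Allocating over Pairs.** A pair $(s,t)$ stands for the lottery that selects $s$ with probability λ and $t$ otherwise. Its value to defender $i$ is
$$v_i(s,t)=\lambda v_i(s)+(1-\lambda)v_i(t).$$
Each defender in turn erases its share of π, starting from the pairs it likes least.

> **Algorithm 1: PAIR-ALLOC**
> **Input:** a non-saturated game and $\lambda\in[\frac12,1]$
> **Output:** a pair $(s^*,t^*)$
>
> 1. $\text{mass}(s,t)\leftarrow\pi(s,t)$ for all $s,t\in T^+$
> 2. **for** $i\in N$ **do**
> 3. &emsp; $\text{budget}\leftarrow k_i/K$
> 4. &emsp; **for** $(s,t)$ in non-decreasing order of $v_i(s,t)$ **do**
> 5. &emsp;&emsp; $d\leftarrow\min\{\text{budget},\text{mass}(s,t)\}$
> 6. &emsp;&emsp; subtract $d$ from budget and from $\text{mass}(s,t)$
> 7. &emsp;&emsp; **if** $d>0$ **then** $(s^*,t^*)\leftarrow(s,t)$
> 8. **return** $(s^*,t^*)$

Let $q$ be the lottery of the returned pair. The budgets and the masses both sum to one, so each defender erases exactly $k_i/K$. The returned pair has positive mass until the very last erasure. Therefore every pair from which $i$ erased mass satisfies $v_i(s,t)\le v_i(q)$.

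For a coalition $D$, define
$$\begin{aligned}B_\alpha&=\{t\in T^+:\ \lambda v_i(t)\le v_i(q)\text{ for some }i\in D\},\\ B_\gamma&=\{t\in T^+:\ (1-\lambda)v_i(t)\le v_i(q)\text{ for some }i\in D\}.\end{aligned}$$
Values are non-negative, so all the mass erased by $D$ lies in $B_\alpha\times B_\gamma$. Since $\lambda\ge\frac12$, we also have $B_\alpha\subseteq B_\gamma$. It follows that
$$\pi(B_\gamma\times B_\gamma)\ge k_D/K\qquad\text{and}\qquad\mu(B_\alpha)\ge k_D/K.\tag{3}$$

**Resistance to Subset Deviations.** Fix a proper non-empty coalition $D$ and a deviation $x\in\mathcal C_{k_D}$.

*Uncoordinated revenge.* By (3), Lemma 6 applies to $B_\gamma$. Apply Lemma 5 at the resulting level. We obtain $t_0\in B_\gamma$ and a vector $y$ with
$$\sum_ty_t\le\tfrac34k_R+\tfrac1{20}\le\tfrac45k_R.$$
By Lemma 4, $y\in\mathcal I_R$. Since $t_0\in B_\gamma$, some $i\in D$ has
$$(1-\lambda)U_i(x\oplus y)\le(1-\lambda)v_i(t_0)+m\epsilon\le v_i(q)+m\epsilon.$$
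This gives (2) with factor $1-\lambda$.

*Coordinated revenge.* Suppose that the game is generic. Let $\Delta>0$ be the least value of $|\kappa_S(h)-j|$ over $S\subseteq T$ and $j\in\{1,\dots,K-1\}$. Put $\delta_0=g\Delta/(2m)$, so that $\delta\le\delta_0$ gives $m\tau\le\Delta$.

By (3), $\kappa_{B_\alpha}(h)\ge k_D$, and hence $\kappa_{B_\alpha}(h)\ge k_D+\Delta$. Lemma 5 at level $h$ gives $t_0\in B_\alpha$ and a vector $y$ with $\sum_ty_t\le k_R-\Delta+m\tau\le k_R$. As above, some $i\in D$ has $\lambda U_i(x\oplus y)\le v_i(q)+m\epsilon$, which gives (2).

**Putting It All Together.** Take $c=c^q$. Proper coalitions are deterred by (2), and the grand coalition by Lemma 3. This proves parts 1 and 2. The levels $h$ and $h'$ solve piecewise linear equations, and PAIR-ALLOC sorts at most $m^2$ pairs per defender. Together with Lemma 3, this proves part 3 and completes the proof of Theorem 1. ∎

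## 5 Tightness and Hardness

The empty γ-core of Mutzari et al. [2022] arises from two opposed pairs of defenders, each of which wastes resources when it takes revenge. We keep the opposed interests, but use three defenders and let the waste encode an instance of PARTITION.

**The Construction.** Let $w_1,\dots,w_\ell$ be positive integers with sum $2W$, where $W$ is an integer and each $w_j<W$. Call them *balanced* if some subset sums to $W$. Deciding this is NP-complete [Karp, 1972]. Put
$$a_j=w_j/W,\qquad \xi=1/(32\ell^3W^2),$$
and fix $\sigma\in(0,\frac17)$. The game is given in Table 1.

| Player | $t_j\ (j=1,\dots,\ell)$ | $s_1,\ s_2$ | $k$ |
|---|---|---|---|
| Defenders 1, 2 | $\sigma,\ 0$ | $1,\ 1-\sigma$ | 1 |
| Defender 3 | $1,\ 1-\sigma$ | $\sigma,\ 0$ | 1 |
| Attacker | $1/(1-a_j),\ 0$ | $2(1+\xi),\ 0$ | – |

*Table 1: Rewards and penalties in the lower-bound game.*

Coverage $a_j$ holds $t_j$ to attacker utility $1$, and coverage ½ holds an $s$-target to $1+\xi$. Thus $\kappa_T(1)>3>\kappa_T(1+\xi)$, so the game is non-saturated and $1<h<1+\xi$. All attacker rewards are at least $1+1/W$, so $T^+=T$. Throughout this section we assume $\delta<\xi$ and $m\epsilon\le\sigma$.

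**What Defenders 1 and 2 Can Force.** Suppose that they cover each $t_j$ with probability $a_j$, which uses two resources. Whatever defender 3 does, some $s$-target has coverage at most ½ and gives the attacker at least $1+\xi$. So the $t$-targets have total attack probability at most $m\epsilon$. As a coalition, defenders 1 and 2 therefore secure at least $1-2\sigma$ each.

**What Defender 3 Can Force.** Suppose that the weights are not balanced, and let defender 3 cover each $s$-target with probability ½. We claim that every uncoordinated revenge leaves some $t_j$ with attacker utility above $1+2\xi$.

Assume otherwise, and let $x_j,y_j$ be the coverages that defenders 1 and 2 put on $t_j$. Then $x_j+y_j-x_jy_j\ge a_j-2\xi$ for all $j$. Summing gives $\sum_jx_jy_j\le2\ell\xi$, so
$$\min(x_j,y_j)\le\sqrt{2\ell\xi}=\frac1{4\ell W},\qquad\text{and hence}\qquad a_j\le\max(x_j,y_j)+\frac1{2\ell W}.$$
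Assign each $j$ to a defender attaining the maximum. Each of the two parts has weight at most $W+\frac12$, and therefore exactly $W$. This is a contradiction.

So the $s$-targets have total attack probability at most $m\epsilon$, and defender 3 secures at least $1-2\sigma$ against uncoordinated revenge.

**The Conflict.** Every outcome has $U_1=U_2$ and $U_1+U_3\le1+\sigma$. For unbalanced weights, an outcome in both the (λ,ζ)-α-core and the (λ′,ζ)-γ-core can therefore exist only if
$$(\lambda+\lambda')(1-2\sigma)\le1+\sigma+2\zeta.\tag{4}$$
When $\zeta\le\sigma$, this forces $\lambda+\lambda'\le1+7\sigma$.

**Theorem 2.** *Let $\lambda,\lambda'\in[0,1]$ with $\lambda+\lambda'>1$. There are $\zeta>0$ and a generic non-saturated game with three defenders and five targets such that, for every (δ,ε)-ABF with sufficiently small δ and ε, the (λ,ζ)-α-core and the (λ′,ζ)-γ-core are disjoint. In particular, for every $\lambda>\frac12$ there are such a game and $\zeta>0$ for which the (λ,ζ)-γ-core is empty.*

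*Proof.* Take $w=(2,2,2)$, which is unbalanced, and $\zeta=\sigma<(\lambda+\lambda'-1)/7$. Then (4) fails. The last claim follows by taking $\lambda'=\lambda$, since the γ-core lies in the α-core.

It remains to check genericity. No reward equals $h$. With $e=(h-1)/3\in(0,\xi/3)$, we have $\kappa_{t_j}(h)=\frac23-e$ and $\kappa_{s_j}(h)=\frac12+\frac32e$. A set with $i$ $t$-targets and $j$ $s$-targets has total
$$\Big(\frac{2i}3+\frac j2\Big)+e\Big(\frac{3j}2-i\Big).$$
The first term is a multiple of $\frac16$, and the second has absolute value below $\frac16$. So the total can be an integer only if $i=3j/2$, that is, only for $\emptyset$ and $T$. ∎

Theorems 1 and 2 give the region stated in the introduction. They also settle the purely additive version of the question.

**Corollary 1.** *In every non-saturated game with small noise, the $(1,\frac12+\zeta^*)$-γ-core is non-empty. The constant ½ cannot be lowered.*

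*Proof.* Since $U_i\le1$, a $(1,\frac12+\zeta^*)$-improvement is also a $(\frac12,\zeta^*)$-improvement, so Theorem 1 applies. Conversely, (4) with $\lambda=\lambda'=1$ requires $\zeta\ge\frac12-\frac52\sigma$, and σ and $\zeta^*$ can be arbitrarily small. ∎

**Theorem 3.** *Fix $\lambda\in(\frac12,1]$ and a sufficiently small rational $\zeta>0$. For non-saturated games with three defenders and a soft-max attacker whose parameter is given in binary, it is NP-hard to distinguish games with a non-empty $(1,\zeta)$-γ-core from games with an empty (λ,ζ)-γ-core.*

*Proof.* Fix a rational $\sigma>0$ with $1+7\sigma<2\lambda$, and let $\zeta\le\sigma$. Given the weights, build the game of Table 1. Choose δ and ε of polynomial bit length so that $\delta<\xi$, the noise is small and $\zeta^*\le\zeta$. Use the soft-max with parameter $1/(\delta\epsilon)$.

If the weights are unbalanced, then (4) shows that the (λ,ζ)-γ-core is empty.

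If they are balanced, let $q$ be the point mass on $s_1$. We check (2) with factor 1. Defenders 1 and 2 value $s_1$ maximally, so Lemma 1 gives (2) for every coalition containing either of them, under any revenge. Against $D=\{3\}$, defenders 1 and 2 divide the $t$-targets according to the partition. They thus cover each $t_j$ with probability $a_j$ without coordinating. The attack is then on an $s$-target with probability at least $1-m\epsilon$, and Lemma 1 gives $U_3\le v_3(s_1)+\tau+2m\epsilon$. Hence $c^q$ lies in the $(1,\zeta)$-γ-core. ∎

## 6 The β-Core

In the β-core the deviators move last, so they can induce lotteries of their own choosing, and Lemma 5 no longer helps. A different lottery still achieves one half.

**Theorem 4.** *For every non-saturated game there is $\delta_0>0$ such that, under small noise with $\delta\le\delta_0$, the $(\frac12,\zeta^*)$-β-core is non-empty. Under the same conditions, the $(\frac49,\zeta^*)$-β-core is non-empty even if the revenge is required to be uncoordinated.*

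*Proof.* Let $\theta=1$ for the first claim and $\theta=\frac45$ for the second, and put $\lambda=\theta/(1+\theta)$. In both cases the revengers can play any $y\in[0,1]^m$ with $\sum_ty_t\le\theta k_R$. In the second case this is Lemma 4.

All values $v_i(t)$ with $t\in T^+$ are positive. Let $\hat q$ maximize $\sum_ik_i\ln v_i(\hat q)$ over lotteries on $T^+$. Differentiating toward a target $t\in T^+$ gives
$$\sum_{i\in N}k_i\frac{v_i(t)}{v_i(\hat q)}\le K.$$
Set $q=\lambda\hat q+(1-\lambda)\mu$. We show that $c^q$ is the required outcome.

Fix a proper non-empty coalition $D$, let $k=k_D/K$, and define
$$f(t)=\frac1K\sum_{i\in D}k_i\frac{v_i(t)}{v_i(\hat q)},$$
extended linearly to lotteries. Then $0<f\le1$ on $T^+$, and $f(\hat q)=k$. Put
$$z=f(q)/\lambda=k+f(\mu)/\theta,\qquad S=\{t\in T^+:f(t)>z\}.$$
If $S\ne\emptyset$, then $z<1$, and Markov's inequality gives
$$\mu(S)\le\frac{f(\mu)}z=\theta\Big(1-\frac kz\Big)<\theta(1-k).$$
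The bound $\mu(S)<\theta(1-k)$ also holds if $S=\emptyset$. Thus $\kappa_S(h)<\theta k_R$, and $A=T^+\setminus S$ is non-empty.

The revengers announce $y_t=0$ on $A$ and $y_t=\kappa_t(h)\oplus\tau$ elsewhere. This costs at most $\kappa_S(h)+m\tau$. There are finitely many coalitions, so the cost is at most $\theta k_R$ for all of them once δ is below a constant $\delta_0$ of the game.

Let $x$ be any deviation. By (1) and Lemma 1, the attack falls outside $A$ with probability at most $m\epsilon$. Move this probability to a target in $A$, obtaining a lottery $q'$ on $A$. By Lemma 1, $U_i(x\oplus y)\le v_i(q')+\tau+2m\epsilon$ for all $i$. Since $\lambda f(q')\le\lambda z=f(q)$, some $i\in D$ has $\lambda v_i(q')\le v_i(q)$. This gives (2). ∎

Some loss is unavoidable here as well.

**Theorem 5.** *There are $\lambda<1$, $\zeta>0$ and a non-saturated game with three defenders and five targets whose (λ,ζ)-β-core is empty for every (δ,ε)-ABF with sufficiently small δ and ε.*

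The example is given in Appendix C.

## References

- R. J. Aumann. The core of a cooperative game without side payments. *Transactions of the AMS*, 98, 1961.
- H. Aziz, Y. Guo and P. Lederer. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353, 2026.
- E. Elkind, J. Lang and A. Saffidine. Condorcet winning sets. *Social Choice and Welfare*, 44, 2015.
- B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. In *WINE*, 2016.
- B. Fain, K. Munagala and N. Shah. Fair allocation of indivisible public goods. In *EC*, 2018.
- J. Gan, E. Elkind and M. Wooldridge. Stackelberg security games with multiple uncoordinated defenders. In *AAMAS*, 2018.
- A. X. Jiang, A. D. Procaccia, Y. Qian, N. Shah and M. Tambe. Defender (mis)coordination in security games. In *IJCAI*, 2013.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
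- F. E. Kizilkaya and D. Kempe. Generalized veto core and a practical voting rule with optimal metric distortion. arXiv:2305.19632, 2023.
- H. Moulin. The proportional veto principle. *Review of Economic Studies*, 48, 1981.
- D. C. Mueller. Voting by veto. *Journal of Public Economics*, 10, 1978.
- D. Mutzari, J. Gan and S. Kraus. Coalition formation in multi-defender security games. In *AAAI*, 2021.
- D. Mutzari, Y. Aumann and S. Kraus. Robust solutions for multi-defender Stackelberg security games. arXiv:2204.14000, 2022.
- Z. Song, C. K. Ling and F. Fang. Multi-defender security games with schedules. arXiv:2311.16392, 2023.
- M. Tambe. *Security and Game Theory*. Cambridge University Press, 2011.

# Appendix

## A Lotteries and Outcomes

### A.1 Proof of Lemma 1

Since $\sum_{t\in T^+}c_t\le K=\kappa_{T^+}(h)$, some $t\in T^+$ has $c_t\le\kappa_t(h)$. This target gives the attacker at least $h$. Targets giving less than $h-\delta$ therefore have total attack probability at most $m\epsilon$.

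Every other target has $r^a(t)\ge h-\delta$, so $r^a(t)-p^a(t)\ge g-\delta\ge g/2$. Its coverage satisfies
$$c_t\le\frac{r^a(t)-h+\delta}{r^a(t)-p^a(t)}\le\kappa_t(h)+\tau.$$
The function $U_i^d(\cdot,t)$ is increasing with slope at most one. An attack on such a target thus gives defender $i$ at most $v_i(t)+\tau$. ∎

### A.2 Proof of Lemma 2

Let $s$ maximize $q_s$, and set $u_s=u_0+2\delta$. For $t\ne s$, the ratio $\rho_t=\omega_t/\omega_s$ is now a continuous function of $u_t$ alone. To evaluate it, we may give all targets other than $s$ and $t$ utility $u_0$.

- If $u_t\le u_0$, every target except $s$ has probability below ε. Then $\omega_s\ge\frac12$, so $\rho_t\le2\epsilon$.
- If $u_t=u_0+4\delta$, every target except $t$ has probability below ε. Then $\omega_t\ge\frac12$, so $\rho_t\ge1$.

Put $\bar\rho_t=q_t/q_s\in[0,1]$. By continuity, for each $t\in A\setminus\{s\}$ we can choose $u_t\in[u_0,u_0+4\delta]$ with $|\rho_t-\bar\rho_t|\le2\epsilon$. The same bound holds automatically for $t\notin A$, and $\rho_s=\bar\rho_s=1$. Normalizing ρ and $\bar\rho$ gives $\omega(u)$ and $q$, so
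$$\|\omega(u)-q\|_1\le\frac{2\|\rho-\bar\rho\|_1}{\|\bar\rho\|_1}\le4m\epsilon.\qquad∎$$

The proof is constructive. If $\bar\rho_t\le2\epsilon$, take $u_t=u_0$, and otherwise use bisection. At the evaluation points above, $\omega_s+\omega_t\ge\frac12$. Hence $\rho_t/(1+\rho_t)=\omega_t/(\omega_s+\omega_t)$ is $O(L)$-Lipschitz in $u_t$, provided that $u_0+4\delta\le\max_t r^a(t)$. Its desired value is at most ½, so $O(\log(2+L\delta/\epsilon))$ steps suffice.

### A.3 Proof of Lemma 3

Leave the targets outside $T^+$ uncovered, and apply Lemma 2 with $A=T^+$ and $u_0=h$. For $t\in T^+$ we have $h+4\delta<r^a(t)$ and $r^a(t)-p^a(t)\ge g$. The required utilities are therefore produced by non-negative coverages $c_t\in[\kappa_t(h)-2\tau,\kappa_t(h)]$. These form an outcome $c$ with
$$U_i(c)\ge v_i(q)-2\tau-2m\epsilon\quad\text{for all }i.\tag{5}$$

The outcomes satisfying (5) thus form a non-empty compact set. Let $c^q$ maximize $\sum_iU_i$ over this set. No outcome is strictly better than $c^q$ for all defenders, which proves existence.

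Now suppose that no reward equals $h$. By linear programming, find a lottery $q^*$ on $T^+$ that maximizes $\sum_iv_i(q^*)$ subject to $v_i(q^*)\ge v_i(q)$ for all $i$. Take $c^q$ instead to be the outcome that the first paragraph constructs for $q^*$.

Consider any outcome $c'$. Targets outside $T^+$ have $r^a(t)<h-4\delta$, so by Lemma 1 their total attack probability is at most $m\epsilon$. Move this probability into $T^+$, obtaining a lottery $q'$. By optimality of $q^*$, some $i$ has $v_i(q')\le v_i(q^*)$. For this defender, Lemma 1 and (5), applied to $q^*$, give
$$U_i(c')\le v_i(q^*)+\tau+2m\epsilon\le U_i(c^q)+\zeta^*.\qquad∎$$

## B Proof of Lemma 4

It suffices to treat $k=k_R$ defenders with one resource each, because a defender with several resources can play the ⊕ of their vectors. It also suffices to reach coverage *at least* $y$, because the contributions to each target can then be scaled down continuously.

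Order the targets so that $y_1\ge y_2\ge\cdots$. If at most $k$ entries are positive, assign each to its own defender. Otherwise, put $s=y_{k+1}\in(0,1)$ and $M=\sum_{j\le k}y_j\ge ks$. Defender $j$ first places $y_j$ on target $j$. This leaves a total of $k-M$ resources.

A target receiving independent contributions $x_1,\dots,x_k$ is unprotected with probability $\prod_j(1-x_j)\le e^{-\sum_jx_j}$. For $t>k$, it is therefore enough to supply, in any division among the defenders, a total of
$$-\ln(1-y_t)\le y_t+\frac{y_t^2}{2(1-y_t)}\le Hy_t,\qquad\text{where }H=\frac{2-s}{2(1-s)}\ge1.$$
The leftover resources thus suffice if $\sum_ty_t\le M+(k-M)/H$. The right side is non-decreasing in $M$, so it is at least
$$k\Big(s+\frac{2(1-s)^2}{2-s}\Big)=k\Big((2-s)+\frac2{2-s}-2\Big)\ge(2\sqrt2-2)k>\tfrac45k.\qquad∎$$

## C Example of an MSSG with an Empty β-Core

We prove Theorem 5. There are three defenders with one resource each, and five targets with $r^a=1$ and $p^a=0$. The game is non-saturated, since $5>3$. Target $t_j$ has the score vector $z^j$ shown in Table 2. Defender $i$ has $p_i^d(t_j)=(z^j_i+1)/4$ and $r_i^d(t_j)=p_i^d(t_j)+\sigma$, for a small $\sigma>0$ fixed below.

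| Player | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ |
|---|---|---|---|---|---|
| Defender 1 | 1 | 0 | −1 | 0 | 1 |
| Defender 2 | 0 | 1 | 0 | −1 | 1 |
| Defender 3 | 0 | 0 | 2 | 2 | −1 |

*Table 2: Scores in a game with an empty β-core. Every column sums to one.*

**What Deviators Can Induce.** Assume $\delta\le1/80$ and $m\epsilon\le\frac12$. Let $k_D\in\{1,2\}$, and let $y\in\mathcal C_{k_R}$ be announced. Let $A$ consist of the $2k_D$ least covered targets, and put $\bar y=\max_{t\in A}y_t$. At least $6-2k_D=2k_R$ targets have $y_t\ge\bar y$, so $\bar y\le\frac12$.

We claim that $D$ can induce any lottery on $A$, up to $\ell_1$-error $4m\epsilon$. Outside $A$, it raises the coverage to $\max\{y_t,\bar y+4\delta\}$. On $A$, Lemma 2 with $u_0=1-\bar y-4\delta$ prescribes coverages in $[\bar y,\bar y+4\delta]$.

Raising a coverage from $y_t$ to $c_t>y_t$ costs $(c_t-y_t)/(1-y_t)$, which is non-increasing in $y_t$. A target with $y_t\ge\bar y$ therefore costs at most $4\delta/(1-\bar y)\le8\delta$. There are at most $2k_D-1$ other targets, and each costs at most $\frac12+4\delta$. The total is at most $k_D-\frac12+40\delta\le k_D$, which proves the claim.

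**What Deviators Can Secure.** Each defender has only one target of negative score. Choosing between two targets, a single defender secures score 0.

A pair chooses a lottery on four targets. Each of the following vectors has two representations with disjoint supports, so it is available whichever target is missing:
$$\begin{aligned}
P_1&=(0,\tfrac12,\tfrac12)=\tfrac12z^3+\tfrac12z^5=\tfrac34z^2+\tfrac14z^4,\\
P_2&=(\tfrac12,0,\tfrac12)=\tfrac12z^4+\tfrac12z^5=\tfrac34z^1+\tfrac14z^3,\\
P_3&=(\tfrac23,\tfrac13,0)=\tfrac23z^1+\tfrac13z^2=\tfrac13z^4+\tfrac23z^5,\\
P_4&=(\tfrac13,\tfrac23,0)=\tfrac13z^1+\tfrac23z^2=\tfrac13z^3+\tfrac23z^5.
\end{aligned}$$
Their convex combinations are available as well.

**Every Lottery Is Blocked.** Let $V$ be the expected score vector of a lottery, so that $V_1+V_2+V_3=1$. If some $V_i<0$, then defender $i$ gains alone. If two coordinates are below ½, those two defenders gain by $P_1$, $P_2$ or $\frac12(P_3+P_4)$. Only three vectors remain:

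- At $(\frac12,0,\frac12)$, defenders 1 and 2 gain by $P_3$.
- At $(0,\frac12,\frac12)$, defenders 1 and 2 gain by $P_4$.
- At $(\frac12,\frac12,0)$, defenders 1 and 3 gain by $\frac12(P_2+P_3)=(\frac7{12},\frac16,\frac14)$.

We have used finitely many blocking options, and the set of lotteries is compact. Hence there is $\eta\in(0,1)$, independent of σ and ω, such that for every lottery one of these options raises the score of every deviator by at least $4\eta$.

Apply this to the attack distribution of an arbitrary outcome. Some coalition can answer every announced revenge so that each member's utility rises by at least $\eta-\sigma-2m\epsilon$. Choose σ, ζ and $1-\lambda$ positive and below $\eta/4$. Since utilities are at most one, this is a (λ,ζ)-improvement whenever $2m\epsilon<\eta/4$. The (λ,ζ)-β-core is therefore empty. ∎
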